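# Input and State Estimation Across Rank Drops of the Feedthrough Matrix: An Index Theorem and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study state and unknown input estimation for linear time-varying continuous-time systems with Gaussian white noise when the analytic feedthrough matrix $H(t)$ loses rank. The systems are square, i.e., they have as many outputs as unknown inputs. First, we make two nondegeneracy assumptions that extend the usual rank conditions and permit drops of any corank and order. We prove that the net number of unbiased relations created by the drops is then given by a winding number. For periodic systems, positive winding yields residuals insensitive to all unknown inputs, and negative winding rules out unbiased estimation of the state trajectory with any delay. Second, we treat simple zeros of $\det H$ whose explicitly given exponent $\rho$ is not an integer. Such a zero creates information if $\rho>1/2$ and destroys it otherwise. For any finite number of these zeros, given an initial estimate and bounded input derivatives, we find the minimax errors of state and input estimation up to constant factors.

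## I. Introduction

An unknown input filter removes a disturbance by reading it off the output, which requires inverting the nonzero singular values of the feedthrough matrix. In a time-varying system these may pass through zero, as they do for a sensor that measures a rotating combination of position and velocity. For a square system, a sign change of $\det H$ persists under small perturbations. The filter gain has a pole there, and it is natural to ask what can still be estimated afterwards.

*Literature review.* Minimum-variance unbiased filtering with unknown inputs was developed in discrete time, e.g., in [2], [3]. Yong, Zhu and Frazzoli [1] treated continuous time using the analytic singular value decomposition of $H$. Their Remark 1 describes how to continue the decomposition through a zero singular value, but the gain $\Sigma^{-1}$ is unbounded there. Later results on stability [4] and on time-varying strong detectability [5] use uniform rank assumptions. Zhuk [6] avoids such assumptions and characterizes estimable directions by the solvability of a dual differential-algebraic equation, which he notes can be decided explicitly for constant coefficients. Ilchmann and Mehrmann [7] study singular points of deterministic time-varying behaviors.

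Counting solutions of degenerate differential and Volterra equations by their local exponents is classical [8], [9], and our scalar model computation is of this kind. Pensky [10] gives global minimax rates for inverse problems with singularities. Our minimax argument uses Donoho's modulus of continuity method [11]. We are not aware of an earlier index formula or minimax rate for unknown input filtering across rank drops.

*Contributions.* For square systems satisfying Assumptions (A1) and (A2) below, we count the unbiased relations across a rank drop by the winding of $\det(H-i\mu(CG-\dot H/2))$ as $\mu\downarrow0$ (Theorem 1). The count does not involve the state matrix, and it fixes the size of an optimal recursive filter. For simple drops with noninteger exponents, we identify the estimable directions (Theorem 2) and the minimax rates (Theorem 3). The rates form a continuum of powers of the noise level. Theorem 4 gives the consequences for periodic systems.

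*Notation.* We write $\|\cdot\|_2$ for the $L^2$ norm, $\mathbb H^1$ for the Sobolev space, and $\|d\|_{C^s}=\max_{i\le s}\sup_t|d^{(i)}(t)|$. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on the noise level $\varepsilon$, the initial state or the input.

## II. Problem Statement

Consider
$$
\dot x=Ax+Gd+Ww,\qquad y=Cx+Hd+v, \tag{1}
$$
with $x\in\mathbb R^n$ and $d,y\in\mathbb R^p$. The independent Gaussian white noises $w,v$ have intensities $\varepsilon^2Q(t)\succeq0$ and $\varepsilon^2R(t)\succ0$, and (1) is understood in the Itô sense. All matrices are smooth and $H$ is analytic. Known inputs have been subtracted.

The state $x_0=x(t_0)$ and the smooth input $d$ are deterministic and unknown. An *initial estimate*, when available, is an independent observation $\hat x_0\sim N(x_0,\varepsilon^2\mathcal P_0)$ with $\mathcal P_0\succ0$.

Let $p_H=\max_t\operatorname{rk}H(t)$. A time is *regular* if $\operatorname{rk}H(t)=p_H$, and is a *drop* otherwise. Drops are isolated. We choose regular times $t_0<\dots<t_N=T$ so that each cell $J_j=[t_{j-1},t_j]$ contains at most one drop.

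A functional $\ell=\sum_j\xi_j^\top x(t_j)$ is *estimable* if some function $\phi$ of the data, linear or not, has finite variance and satisfies $\mathbb E[\phi-\ell]=0$ for all $x_0,d$. A *residual* is a statistic $\int k^\top y\,dt$, with $k\in L^2$, whose mean is zero for all $x_0,d$.

*Objective.* We wish to count the residuals and estimable functionals, estimate the latter optimally, and find the best possible error when unbiased estimation fails.

## III. Preliminary Material

### A. A Winding Number

An analytic matrix on a compact interval has a decomposition [12]
$$
H=[U_1\ U_2]\operatorname{diag}(\Sigma,0)[V_1\ V_2]^\top
$$
with analytic orthogonal factors. Here $\Sigma$ is analytic and diagonal of size $p_H$, and its entries may change sign. As in [1], put $G_i=GV_i$ and $C_2=U_2^\top C$. Define
$$
K=CG-\tfrac12\dot H,\qquad \Gamma_\mu=H-i\mu K,\qquad n_z=n-p+p_H.
$$

**Assumption (A1).** The matrix $[G^\top\ H^\top]$ has rank $p$ at all times.

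**Assumption (A2).** For some $c>0$, $\sigma_{\min}(\Gamma_\mu(t))\ge c\mu$ for all $t\in[t_0,T]$ and all sufficiently small $\mu>0$.

For an interval $J=[a,b]$ with regular endpoints, use a continuous branch of the argument to set
$$
\nu(J)=\frac1\pi\lim_{\mu\downarrow0}\Big[\arg\det\Gamma_\mu(t)\Big]_{t=a}^{t=b}. \tag{2}
$$
A drop $\tau$ is *simple* if it is a simple zero of $\det H$. With left and right null vectors $u_\tau,v_\tau$ of $H(\tau)$, its *exponent* is
$$
\rho=\frac{u_\tau^\top C(\tau)G(\tau)v_\tau}{u_\tau^\top\dot H(\tau)v_\tau}. \tag{3}
$$

**Lemma 1.**

(i) Under (A2), $C_2G_2$ is everywhere invertible and $\nu(J)$ is a well-defined integer. On an interval without drops, (A2) is equivalent to invertibility of $C_2G_2$, and $\nu=0$.

(ii) Both (A2) and $\nu$ are invariant under smooth invertible changes of input and output coordinates.

(iii) Near a simple drop, (A2) holds if and only if $\rho\ne1/2$. The drop then contributes $\operatorname{sgn}(\rho-1/2)$ to $\nu$.

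Thus (A2) extends the condition $\operatorname{rk}(C_2G_2)=p-p_H$ of [1] to varying rank.

### B. Adjoint Pairs

Let $\mathcal A(J)$ be the space of pairs $(\lambda,k)\in\mathbb H^1\times L^2$ on $J$ that satisfy
$$
\dot\lambda=-A^\top\lambda+C^\top k,\qquad H^\top k=G^\top\lambda. \tag{4}
$$
Each pair gives an unbiased relation: $\int_J k^\top y\,dt$ is an unbiased estimate of the increment of $\lambda^\top x$ over $J$. The following form of Kalman duality (cf. [6]) shows that these relations suffice.

**Lemma 2.** The functional $\ell$ is estimable if and only if there are $(\lambda_j,k_j)\in\mathcal A(J_j)$ and $\eta\in\mathbb R^n$ such that
$$
\xi_0=\eta-\lambda_1(t_0),\qquad \xi_j=\lambda_j(t_j)-\lambda_{j+1}(t_j)\quad(1\le j\le N). \tag{5}
$$
Here $\lambda_{N+1}=0$, and $\eta=0$ if there is no initial estimate. The linear unbiased estimators are exactly the statistics $\eta^\top\hat x_0+\sum_j\int k_j^\top y\,dt$ obtained in this way. Their error variance is
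$$
\varepsilon^2\Big(\eta^\top\mathcal P_0\eta+\sum_j\int_{J_j}(k_j^\top Rk_j+\lambda_j^\top WQW^\top\lambda_j)\,dt\Big). \tag{6}
$$
At any $(x_0,d)$, every unbiased estimator has error variance at least that of some linear unbiased one.

## IV. Estimation Across Rank Drops

### A. The Index Theorem and the Optimal Filter

Equation (4) implies $G_2^\top\lambda=0$. Hence estimable functionals lie in
$$
\Xi=\prod_{j=0}^N\ker G_2(t_j)^\top,
$$
which is no restriction when $p_H=p$. Without an initial estimate, let $\gamma$ be their codimension in $\Xi$. Let $\chi$ be the dimension of the space of residuals. If (A2) holds and there are no drops, then $\chi=0$ and $\gamma=n_z$.

**Theorem 1 (Index theorem).** Under (A1) and (A2),
$$
\dim\mathcal A(J_j)=n_z+\nu(J_j)\quad\text{for every }j,\qquad \chi-\gamma=\nu([t_0,T])-n_z. \tag{7}
$$

**Remark 1.** Without (A2), no formula in $H$ and $CG$ is possible. For $\ddot x_1=d$ and $y=bx_1+t^2d$, we have $H=t^2$ and $CG=0$. Equation (4) becomes $(t^2k)''+bk=0$. For $b=-2$, the $L^2$ solutions are constant on each side of zero, so $\dim\mathcal A([-1,1])=2$. For $b=0$, this dimension is zero.

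The matching columns of $\Lambda_j(t)$ and $\Psi_j(t)$ will denote a basis $(\lambda,k)$ of $\mathcal A(J_j)$. It does not depend on the data. The recursion below is a dual form of the descriptor Kalman filter [13], applied to the relations counted in (7).

**Algorithm 1.**

1. Set $\mathcal V_0(\xi)=\xi^\top\mathcal P_0\xi$ and $\phi_0(\xi)=\xi^\top\hat x_0$. Without an initial estimate, set $\mathcal V_0(0)=\phi_0(0)=0$ and $\mathcal V_0=\infty$ elsewhere.
2. For $j=1,\dots,N$, compute
$$
\zeta_j=\int_{J_j}\Psi_j^\top y\,dt,\qquad S_j=\int_{J_j}(\Psi_j^\top R\Psi_j+\Lambda_j^\top WQW^\top\Lambda_j)\,dt,
$$
$$
\mathcal V_j(\xi)=\min\{\mathcal V_{j-1}(\Lambda_j(t_{j-1})a)+a^\top S_ja:\ \Lambda_j(t_j)a=\xi\}.
$$
3. When the minimum is finite, use a minimizer $a$ to set
$$
\phi_j(\xi)=\phi_{j-1}(\Lambda_j(t_{j-1})a)+a^\top\zeta_j.
$$

**Corollary 1.** Under (A1) and (A2), $\xi^\top x(t_j)$ is estimable from the data up to $t_j$ if and only if $\mathcal V_j(\xi)<\infty$. In that case $\phi_j(\xi)$ has the least error variance among all unbiased estimators, namely $\varepsilon^2\mathcal V_j(\xi)$.

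### B. Simple Drops

To say which directions are affected, we specialize as follows.

**Assumption (A3).** We have $p_H=p$, and all drops are simple with noninteger exponents.

Take $N\ge1$ drops $\tau_j\in J_j$, with exponents $\rho_j$. Away from them, the filter of [1] is
$$
\dot{\hat x}=\hat A\hat x+GH^{-1}y,\qquad \hat A=A-GH^{-1}C.
$$
Its pole has the following Frobenius normal form.

**Lemma 3.** Suppose (A3) holds and $0$ is a drop. Near $0$ there is a smooth invertible $P(t)$ such that, with $x=P\binom\alpha\beta$ and scalar $\alpha$, the equation $\dot x=\hat Ax+GH^{-1}y$ becomes
$$
t\dot\alpha+\rho\alpha=b(t)^\top y,\qquad \dot\beta=B(t)y. \tag{8}
$$
Here $b,B$ are smooth and $b(0)\ne0$. The last $n-1$ columns of $H^{-1}CP$ are also smooth.

A *piecewise solution* $\bar x$ solves $\dot{\bar x}=\hat A\bar x$ separately on each interval between drops. On the two sides of $\tau_j$ it has the form
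$$
\bar x(t)=P(t)\binom{\alpha_j^\pm|t-\tau_j|^{-\rho_j}}{\beta_j^\pm}.
$$
Let $\mathcal Z_\theta$ be the space of piecewise solutions satisfying
$$
\beta_j^+=\beta_j^-\ \text{ for all }j,\qquad \alpha_j^+=\alpha_j^-=0\ \text{ whenever }\rho_j>\theta, \tag{9}
$$
and also $\bar x(t_0)=0$ if there is an initial estimate.

The invertible *connection matrix* $M_j$ maps $(\alpha_j^+,\beta_j^+)$ to $(\alpha_{j+1}^-,\beta_{j+1}^-)$. We say that a property is *generic* if it holds for all connection matrices outside a proper algebraic set. Let $m_j$ be the codimension of the set of $\xi$ for which $\xi^\top x(t_j)$ is estimable from the data up to $t_j$. Thus $m_0=0$ with an initial estimate and $m_0=n$ without one.

**Theorem 2 (Gain and loss of information).** Under (A3), $\xi^\top x(T)$ is estimable if and only if $\xi^\top\bar x(T)=0$ for all $\bar x\in\mathcal Z_{1/2}$. Moreover, $m_j$ equals either $m_{j-1}$ or
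$$
\begin{cases}\max(m_{j-1}-1,0),&\rho_j>1/2,\\ \min(m_{j-1}+1,n),&\rho_j\le1/2.\end{cases} \tag{10}
$$
Generically it equals (10) for every $j$. This can be arranged by an arbitrarily small smooth change of $A$ away from the drops.

### C. Minimax Rates for Smooth Inputs

A lost direction may still be recoverable with bias when input derivatives are bounded, as in the second filter of [1]. Fix an integer $s\ge0$ and define
$$
\mathcal R(\ell)=\inf_\phi\ \sup_{x_0,\ \|d\|_{C^s}\le1}\big(\mathbb E|\phi-\ell|^2\big)^{1/2},
$$
where the infimum is over all estimators. Put
$$
\rho(\xi)=\inf\{\theta:\ \xi^\top\bar x(T)\ne0\text{ for some }\bar x\in\mathcal Z_\theta\}.
$$
With an initial estimate, this is $+\infty$ or is attained at one of the $\rho_j$. Finally, let
$$
r_\varepsilon(\rho)=\begin{cases}
\varepsilon,&\rho>1/2,\\
\varepsilon\sqrt{\log(1/\varepsilon)},&\rho=1/2,\\
\varepsilon^{(s+1+\rho)/(s+3/2)},&-s-1<\rho<1/2,\\
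1,&\rho<-s-1.
\end{cases}
$$

**Theorem 3 (Minimax rates).** Suppose (A3) holds and an initial estimate is available. For $\xi\ne0$, as $\varepsilon\to0$,
$$
\mathcal R(\xi^\top x(T))\asymp r_\varepsilon(\rho(\xi)). \tag{11}
$$
For $s\ge1$ and nonzero $e\in\mathbb R^p$, put $\xi_e=C(T)^\top H(T)^{-\top}e$. Then
$$
\mathcal R(e^\top d(T))\asymp\varepsilon^{2s/(2s+1)}+r_\varepsilon(\rho(\xi_e)). \tag{12}
$$
Linear estimators attain both rates.

Thus a past drop worsens the rate for the present state exactly when $\rho(\xi)\le1/2$. It worsens the rate for the present input exactly when $\rho(\xi_e)<-1/(2s+1)$.

## V. Periodic Systems

Let all matrices be periodic, and let $\nu_\circ$ be the value of $\nu$ over one period. It is twice the winding number of the closed curve $\det\Gamma_\mu$ for small $\mu$. Genericity now refers to the connection matrices of one period.

**Theorem 4.** Suppose (A1) and (A2) hold. Consider a window of $q$ periods, with regular endpoints, such that $q|\nu_\circ|>n_z$.

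(i) If $\nu_\circ>0$, the window carries at least $q\nu_\circ-n_z$ independent residuals.

(ii) If $\nu_\circ<0$, there are a regular time $t$ in the window and $\xi\in\ker G_2(t)^\top$ such that $\xi^\top x(t)$ is not estimable. This remains so on every larger finite window, even with an initial estimate.

(iii) Suppose also (A3). Generically, if $\nu_\circ>0$, some $x(t_j)$ is entirely estimable from the preceding outputs in the window, without an initial estimate. Generically, if $\nu_\circ<0$, at some $t_j$ no nonzero linear functional of the state is estimable from past data, even with an initial estimate.

*Proof.* Part (i) follows from (7) and $\gamma\ge0$.

In (ii), (7) gives $\gamma>2n_z$. Hence some nonzero $z\in\Xi$ is orthogonal to all estimable functionals and has $z_0=z_N=0$. By (5), this orthogonality means
$$
z_j^\top\lambda(t_j)=z_{j-1}^\top\lambda(t_{j-1})\quad\text{for all }j\text{ and all }(\lambda,k)\in\mathcal A(J_j). \tag{13}
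$$
Extending $z$ by zeros preserves (13) on any larger window. An initial estimate only adds the requirement that the first component vanish. Therefore $z_j^\top x(t_j)$ is not estimable whenever $z_j\ne0$.

For (iii), use (10) and Lemma 1(iii). If $\nu_\circ>0$, then $m_j$ starts at $n$ and decreases by at least $\nu_\circ$ per period until it first reaches zero. If $\nu_\circ<0$, the same argument applies to $n-m_j$. The genericity proof in Appendix E covers periodic connection matrices. ∎

When $\nu_\circ>0$, shifting the estimator in (iii) recovers the state once per period with finite memory and constant error covariance. No minimum-phase condition is needed.

## VI. Illustrative Examples

### A. A Rotating Sensor

Let
$$
\dot x=d,\qquad y=\rho\cos(t)\,x+\sin(t)\,d+v,\qquad R=1.
$$
Every drop has exponent $\rho$, so $\nu_\circ=2\operatorname{sgn}(\rho-1/2)$ for $\rho\ne1/2$.

For $\rho=1$ we have $y=(x\sin t)'+v$. Thus $\int_0^ty/\sin t$ is unbiased for $x(t)$ on $(0,\pi)$, and $\int_0^\pi y$ is a residual. The case $\rho=-1$ is, up to sign, the same sensor rotating in the opposite direction. The trajectory equal to $\sin t$ on $[0,\pi]$ and zero elsewhere then has a bounded input and zero mean output.

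On $[-1,1]$, with an initial estimate and $s=1$, Theorem 3 gives the following errors.

| $\rho$ | $3/4$ | $1/2$ | $1/4$ | $-1/2$ | $-5/2$ |
|---|---|---|---|---|---|
| $x(1)$ | $\varepsilon$ | $\varepsilon\sqrt{\log(1/\varepsilon)}$ | $\varepsilon^{9/10}$ | $\varepsilon^{3/5}$ | $1$ |
| $d(1)$ | $\varepsilon^{2/3}$ | $\varepsilon^{2/3}$ | $\varepsilon^{2/3}$ | $\varepsilon^{3/5}$ | $1$ |

### B. Sampling Across a Drop

One of the two derivations in [1] takes a limit of discrete-time filters. This does not extend across a drop. Discretize $\dot x=d$, $y=\rho x+td+v$ by Euler's method at the times $(j+\theta)/L$, where $|j|\le L$ and $0<\theta<1$. Every sampled feedthrough is invertible, and the unbiased filter multiplies its initial error by
$$
\prod_{j=-L}^{L}\Big(1-\frac{\rho}{j+\theta}\Big)\longrightarrow\frac{\sin\pi(\theta-\rho)}{\sin\pi\theta},
$$
by the product formula for the sine. For noninteger $\rho$, this limit takes every real value as the sampling phase $\theta$ varies.

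## VII. Conclusion

For square systems satisfying (A1) and (A2), a winding number measures the net information created by rank drops of the feedthrough matrix. For simple drops with noninteger exponents, we also obtained the estimable directions and the minimax rates. Nonsquare systems, and rates at integer exponents or higher-order drops, are not treated here.

## Appendix

We prove the two preliminary lemmas, then the index theorem, and finally the results on simple drops.

### A. Proof of Lemma 1

(i) Consider any family $\Gamma_\mu=H-i\mu K+O(\mu^2)$, continuous in $t$, with $K$ real and continuous. Write $K_{ij}=U_i^\top KV_j$. Near a regular time, the upper left block of $U^\top\Gamma_\mu V$ has a bounded inverse. Its Schur complement is $-i\mu K_{22}+O(\mu^2)$. Hence the bound in (A2) holds locally if and only if $K_{22}$ is invertible.

That bound implies $\sigma_{\min}(K_{22})\ge c$, which extends to drops by continuity. Locally uniformly at regular times,
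$$
-i\mu\Gamma_\mu^{-1}\to V_2K_{22}^{-1}U_2^\top,\qquad
\frac{\det\Gamma_\mu}{(-i\mu)^{p-p_H}}\to\pm\det\Sigma\,\det K_{22}. \tag{14}
$$
The second limit is real and nonzero. So (2) exists, is an integer, and vanishes in the absence of drops. Differentiating $HV_2=0$ gives $U_2^\top\dot HV_2=0$, so for our family $K_{22}=C_2G_2$.

We will also use the following perturbation principle.

**(P)** *If $\Gamma'_\mu=\Gamma_\mu-i\mu E+O(\mu^2)$, with $E$ real, continuous and of norm at most $c/3$, then $\Gamma'_\mu$ satisfies (A2) and has the same $\nu$.*

Indeed, $\Gamma_\mu'=\Gamma_\mu(I+E_\mu)$ with $\|E_\mu\|\le1/2$ for small $\mu$. By (14), $E_\mu$ has a real limit at both endpoints. So the argument $\operatorname{Im}\operatorname{tr}\log(I+E_\mu)$ tends to zero there.

(ii) Replacing $(G,C,H)$ by $(GL_d,L_yC,L_yHL_d)$ replaces $\Gamma_\mu$ by
$$
(L_y+\tfrac{i\mu}2\dot L_y)\,\Gamma_\mu\,(L_d+\tfrac{i\mu}2\dot L_d)+O(\mu^2).
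$$
The outer factors converge uniformly to real invertible matrices, so they contribute nothing to (2). The remainder is covered by (P).

(iii) Let $\sigma(t)$ be the singular value that vanishes at $\tau$, with singular vectors $u_\tau,v_\tau$ there. Eliminating the other singular values leaves the scalar Schur complement $\sigma(t)-i\mu\kappa(t)+O(\mu^2)$, with $\kappa$ real. Since $\dot\sigma(\tau)=u_\tau^\top\dot Hv_\tau$,
$$
\kappa(\tau)=u_\tau^\top Kv_\tau=(\rho-\tfrac12)\dot\sigma(\tau).
$$
So (A2) holds locally exactly when $\kappa(\tau)\ne0$. The limiting change of argument is then $\pi\operatorname{sgn}(\kappa(\tau)\dot\sigma(\tau))$. ∎

### B. Proof of Lemma 2

Let $\phi=\eta^\top\hat x_0+\int k^\top y\,dt$. Define $\lambda_j$ backwards by the differential equation in (4) and the conditions (5) for $j\ge1$. Write $\lambda=\lambda_j$ on $J_j$. Integrating $(\lambda^\top x)'$ over the cells gives
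$$
\begin{aligned}
\ell-\phi={}&(\xi_0+\lambda_1(t_0)-\eta)^\top x_0+\int(G^\top\lambda-H^\top k)^\top d\,dt\\
&+\int(\lambda^\top Ww-k^\top v)\,dt-\eta^\top(\hat x_0-x_0).
\end{aligned}
$$
This proves the assertions about linear estimators, including (6).

Now write $\vartheta=(x_0,d)$, and let $\mathcal G$ be the space of linear statistics. Under $\vartheta=0$, their mean-square norm is equivalent to $|\eta|+\|k\|_2$, so $\mathcal G$ is closed. The functional $\mathbb E_\vartheta$ is bounded on $\mathcal G$ and is therefore represented by some $g_\vartheta\in\mathcal G$.

By the Cameron–Martin formula, the likelihood ratio of $a\vartheta$ to $0$ is $\exp(ag_\vartheta-\frac12a^2\mathbb E_0g_\vartheta^2)$. This is differentiable in $a$ in mean square. For any unbiased $\phi$, differentiating $\mathbb E_{a\vartheta}\phi=a\mathbb E_\vartheta\ell$ at $a=0$ gives
$$
\mathbb E_0[\phi g_\vartheta]=\mathbb E_\vartheta\ell.
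$$
Hence the orthogonal projection $\phi_1$ of $\phi$ onto $\mathcal G$ is unbiased.

By Gaussianity, $\mathbb E_0[\ell\mid\text{data}]\in\mathcal G$. So $\phi-\phi_1$ is orthogonal to $\phi_1-\ell$, and $\phi_1$ is at least as good as $\phi$ at $\vartheta=0$. Translating the data gives the conclusion at any other $\vartheta$, since (6) does not depend on $\vartheta$. ∎

### C. Proof of Theorem 1 and Corollary 1

*1) Regular intervals and localization.* Changes of input and output coordinates preserve (A1) and $\dim\mathcal A$. By Lemma 1(ii), we may take $H=\operatorname{diag}(\Sigma,0)$. Partition $C$, $k$ and $f$ accordingly, and consider the differential equation in (4) with the constraint
$$
Hk-G^\top\lambda=f,\qquad f\in\mathbb H^1. \tag{15}
$$
On an interval without drops, (15) is equivalent to
$$
k_1=\Sigma^{-1}(G_1^\top\lambda+f_1),\qquad
(C_2G_2)^\top k_2=(AG_2-\dot G_2)^\top\lambda-(C_1G_2)^\top k_1-\dot f_2,
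$$
together with $G_2^\top\lambda=-f_2$ at one time. Substitution leaves an ordinary differential equation for $\lambda$.

For $f=0$, this proves the dimension formula on cells without drops. It also shows that adjoint pairs extend uniquely over regular intervals. We may therefore work on an arbitrarily short interval $J=[-h,h]$ around a drop at $0$. After rescaling and permuting coordinates,
$$
\Sigma=\operatorname{diag}(t^mI_{p_m}),
$$
with distinct orders $m\ge0$ arranged increasingly. We complexify all spaces, which preserves the dimension of $\mathcal A(J)$.

*2) Reduction to an index.* Let $\mathcal D=\{k\in L^2:Hk\in\mathbb H^1\}$, with the graph norm. Define
$$
\mathcal T:\mathbb C^n\times\mathcal D\to\mathbb H^1,\qquad \mathcal T(\lambda_0,k)=Hk-G^\top\lambda,
$$
where $\lambda$ solves the differential equation in (4) with $\lambda(0)=\lambda_0$. Then $\ker\mathcal T\cong\mathcal A(J)$. With $Xk=(Hk)'-\frac12\dot Hk$,
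$$
\frac d{dt}\mathcal T(\lambda_0,k)=(X-K^\top)k+(AG-\dot G)^\top\lambda.
$$
The last term is a compact map into $L^2$. In Steps 3–5 we prove that
$$
X-K^\top:\mathcal D\to L^2\ \text{ is Fredholm of index }p_H+\nu(J). \tag{16}
$$
Differentiation from $\mathbb H^1$ to $L^2$ has index $p$. So (16) implies that $\mathcal T$ is Fredholm of index $n+p_H+\nu(J)-p=n_z+\nu(J)$.

Moreover, $\mathcal T$ is onto. If $f$ vanishes near $0$, solve (15) outwards by Step 1, starting from $\lambda=0$ and $k=0$ near $0$. Since the range is closed, it contains every $f$ with $f(0)=0$. For constant $k$,
$$
\mathcal T(\lambda_0,k)(0)=H(0)k-G(0)^\top\lambda_0,
$$
which is arbitrary by (A1). Thus (16) gives the first formula in (7).

*3) Triangularization.* Eliminating the invertible block $K_{22}^\top$ reduces $X-K^\top$, without changing its index, to $X_\Sigma-F$. Here
$$
X_\Sigma k=(\Sigma k)'-\tfrac12\dot\Sigma k,\qquad F=(K_{11}-K_{12}K_{22}^{-1}K_{21})^\top.
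$$
The corresponding Schur complement of $\Gamma_\mu^\top$ is $\Sigma-i\mu F$. It has the same $\nu$. It also satisfies (A2), because its inverse is a submatrix of $\Gamma_\mu^{-\top}$. Hence
$$
\|(F(t)+i\Sigma(t)/\mu)^{-1}\|\le1/c. \tag{17}
$$

Fix an order $m\ge1$ and a number $\omega\ge0$. Let $t\downarrow0$, with $\mu=t^m/\omega$ if $\omega>0$ and $\mu=t^{m-1/2}$ if $\omega=0$. In $F+i\Sigma/\mu$, the inverse of the principal block of orders below $m$ tends to zero. Its Schur complement therefore tends to
$$
F_{\ge m}+i\omega\operatorname{diag}(I_{p_m},0),
$$
where $F_{\ge m}$ is the trailing principal block of $F(0)$. By (17), this limit is invertible.

Taking $\omega=0$ shows that all the blocks $F_{\ge m}$, $m\ge1$, are invertible. Block elimination gives a constant block unit lower triangular $Z$ for which $F(0)Z$ is block upper triangular. Its diagonal block $F_m$ is the Schur complement of the higher-order block in $F_{\ge m}$. The same limits show that $F_m+i\omega I$ is invertible for $\omega\ge0$. Since $F_m$ is real, it has no eigenvalue on the imaginary axis when $m\ge1$.

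The matrix $\tilde Z(t)=\Sigma Z\Sigma^{-1}$ is polynomial, has determinant one, and satisfies $\tilde Z(0)=I$. With $\tilde F=\tilde Z^{-1}FZ$, direct calculation gives
$$
\tilde Z^{-1}(\Sigma-i\mu F)Z=\Sigma-i\mu\tilde F, \tag{18}
$$
$$
\tilde Z^{-1}(X_\Sigma-F)Z=X_\Sigma-\tilde F+\tfrac12\tilde Z^{-1}\dot{\tilde Z}\Sigma. \tag{19}
$$
Because $\Sigma Z=\tilde Z\Sigma$, multiplication by $Z$ is an automorphism of the domain of $X_\Sigma$.

*4) The winding number.* By (P), for small $h$ we may replace $\tilde F$ in (18) by $\tilde F(0)=F(0)Z$. The determinant becomes
$$
\prod_m\ \prod_{\kappa\in\operatorname{spec}F_m}(t^m-i\mu\kappa),
$$
with eigenvalues counted by multiplicity. Factors with $m=0$ are constant. Every other factor has the constant nonzero imaginary part $-\mu\operatorname{Re}\kappa$. Therefore
$$
\nu(J)=\sum_{m\text{ odd}}\ \sum_{\kappa\in\operatorname{spec}F_m}\operatorname{sgn}\operatorname{Re}\kappa. \tag{20}
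$$

*5) The index.* The last term of (19) is compact, since $\Sigma k$ is bounded in $\mathbb H^1$. Multiplication by a continuous matrix that vanishes near $0$ is compact from the domain of $X_\Sigma$ into $L^2$, by Rellich's theorem. By uniform approximation, the same holds if the matrix merely vanishes at $0$.

So (19) differs by a compact operator from the block triangular operator $X_\Sigma-\tilde F(0)$. After triangularizing each $F_m$, its diagonal entries are $X_m-\kappa$, where
$$
X_mk=(t^mk)'-\tfrac m2t^{m-1}k\quad\text{on }\{k\in L^2:t^mk\in\mathbb H^1\}.
$$
For $m=0$, this operator is $d/dt-\kappa$ and has index one.

Let $m\ge1$. Since $t^{-m}\notin L^2$, the one-sided limits of $t^mk$ at $0$ must vanish. The domain thus splits into a direct sum over the two half-intervals. On $(0,h)$, the substitution
$$
\sigma=\int_h^tu^{-m}du,\qquad k\mapsto t^{m/2}k
$$
is unitary. It transforms $X_m-\kappa$ into $d/d\sigma-\kappa:\mathbb H^1(-\infty,0)\to L^2(-\infty,0)$. This operator is onto, and its kernel has dimension one if $\operatorname{Re}\kappa>0$ and zero if $\operatorname{Re}\kappa<0$.

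Reflection of $(-h,0)$ changes $X_m$ to $(-1)^{m+1}X_m$. The index on $J$ is therefore $1$ for even $m$ and $1+\operatorname{sgn}\operatorname{Re}\kappa$ for odd $m$. Summing and using (20) proves (16).

*6) The global count and the filter.* With $\eta=0$, (5) defines a linear map $\bigoplus_j\mathcal A(J_j)\to\Xi$. By Lemma 2, its range has codimension $\gamma$. Its kernel is isomorphic to the space of residuals, since $k$ and $\lambda(T)=0$ determine $\lambda$. Invertibility of $C_2G_2$ gives $\dim\Xi=(N+1)n_z$. Hence
$$
\chi-\gamma=\sum_{j=1}^N(n_z+\nu(J_j))-(N+1)n_z=\nu([t_0,T])-n_z.
$$

For $\ell=\xi^\top x(t_j)$, (5) says that the adjoint pairs join continuously from $\eta$ to $\xi$. Algorithm 1 is dynamic programming for the cost (6) over these pairs. Each $\mathcal V_j$ is a nonnegative quadratic form on a subspace and is infinite elsewhere, so the finite minima are attained. Corollary 1 follows from Lemma 2. ∎

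### D. Proof of Lemma 3

Normalize $u_0^\top\dot H(0)v_0=1$. Then $H^{-1}-v_0u_0^\top/t$ is smooth. So $\hat A$ has residue $-(Gv_0)(u_0^\top C)$, with matrices evaluated at $0$. Since $\rho\ne0$, the vector $Gv_0$ and a basis of $\ker(u_0^\top C)$ form a basis of $\mathbb R^n$. In it the residue is $D=\operatorname{diag}(-\rho,0,\dots,0)$.

The map $Y\mapsto DY-YD$ has no eigenvalues other than $0,\pm\rho$, and none of these is a positive integer. Matching Taylor coefficients thus gives a formal transformation $I+O(t)$ that reduces $\hat A$ to $D/t$. By Borel's lemma, some smooth transformation reduces $\hat A$ to $D/t+E(t)$, where $E$ vanishes to infinite order at $0$.

The matrix $|t|^{-D}E|t|^D$ is smooth and also vanishes to infinite order. Let $\Theta$ be its fundamental matrix, with $\Theta(0)=I$. Then $\Theta-I$ vanishes to infinite order, so $|t|^D\Theta|t|^{-D}$ is smooth. This last transformation removes $E$.

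Let $P$ be the product of the three transformations. By the choice of $P(0)$, the residue of $P^{-1}GH^{-1}$ has first row $u_0^\top$ and no other nonzero row. The residue of $H^{-1}CP$ has only its first column nonzero. ∎

### E. Proof of Theorem 2

Near a drop at $0$, (4) gives $\dot\lambda=-\hat A^\top\lambda$. By Lemma 3, its solutions on the two sides are
$$
P^\top\lambda=\binom{a^\pm|t|^\rho}{c^\pm},\qquad k=a^\pm\frac{|t|^\rho}{t}\,b+B^\top c^\pm.
$$
Since $b(0)\ne0$, the condition $k\in L^2$ leaves $a^\pm$ free when $\rho>1/2$ and forces $a^\pm=0$ otherwise. In both cases, $\lambda\in\mathbb H^1$ is then equivalent to $c^+=c^-$.

Identify $(z_j)$ with the piecewise solution satisfying $\bar x(t_j)=z_j$. On either side of a drop, $\lambda^\top\bar x$ equals the constant $a^\pm\alpha^\pm+(c^\pm)^\top\beta^\pm$. So the orthogonality conditions (13) are exactly (9) with $\theta=1/2$. An initial estimate adds $z_0=0$. Lemma 2 gives the first assertion.

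It follows that $m_j$ is the dimension of the space $Y$ of values $\bar x(t_j)$ allowed by these conditions on $[t_0,t_j]$. In the coordinates $(\alpha,\beta)$, with standard basis $e_1,\dots,e_n$, a drop acts by
$$
Y\mapsto Y\cap e_1^\perp\quad(\rho>1/2),\qquad Y\mapsto Y+\mathbb Re_1\quad(\rho\le1/2).
$$
Between drops, $Y$ is multiplied by $M_j$. This proves the stated alternative for $m_j$.

For genericity, we first exhibit one choice for which (10) always holds. Let $S$ be the cyclic shift $e_i\mapsto e_{i+1}$. Apply $S$ before each drop with $\rho\le1/2$, and $S^{-1}$ after each drop with $\rho>1/2$. Each combined operation takes $\operatorname{span}(e_1,\dots,e_m)$ to the subspace of the same form with dimension (10). The resulting $M_j$ depend only on the types of the adjacent drops, so they are periodic for a periodic system.

Inductively, $Y$ depends rationally on the $M_j$ in a Zariski open neighborhood of this choice. The conditions $Y\not\subset e_1^\perp$ and $e_1\notin Y$ are Zariski open. Hence (10) holds for all $j$ outside a proper algebraic set.

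Finally, let $\bar x=\Phi\binom{\alpha_j^+}{\beta_j^+}$ on $(\tau_j,\tau_{j+1})$. Let $\psi$ rise smoothly from $0$ to $1$ strictly inside this interval. For a small constant matrix $E$, adding $\dot\psi\,\Phi E(I+\psi E)^{-1}\Phi^{-1}$ to $A$ replaces $\Phi$ by $\Phi(I+\psi E)$. It thus replaces $M_j$ by $M_j(I+E)$, so all nearby connection matrices can be realized. ∎

### F. Proof of Theorem 3

In this proof, $x$ and $y$ denote the noise-free state and output for $\vartheta=(x_0,d)$. Let $\ell(\vartheta)$ be the mean of the target, and put
$$
\mathcal N(\vartheta)=\frac{|x_0|+\|y\|_2}{\varepsilon}+\|d\|_{C^s},\qquad
\Omega=\sup_{\mathcal N(\vartheta)\le1}|\ell(\vartheta)|.
$$

*1) Reduction to $\Omega$.* Following the method of [11], we have
$$
\Omega\lesssim\mathcal R(\ell)\lesssim\Omega+\varepsilon. \tag{21}
$$
For the lower bound, reveal $w$ to the estimator, which reduces the problem to $W=0$. If $\mathcal N(\vartheta)\le1$, the Gaussian laws under $0$ and $\vartheta$ have bounded Kullback–Leibler divergence. No test can then make both error probabilities small, so the risk is at least a constant times $|\ell(\vartheta)|$.

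For the upper bound, apply the Hahn–Banach theorem in $\mathbb R^n\times L^2\times C^s$. It gives $\eta,k$ with $|\eta|,\|k\|_2\le\Omega/\varepsilon$ such that
$$
\Big|\ell(\vartheta)-\eta^\top x_0-\int k^\top y\,dt\Big|\le\Omega\|d\|_{C^s}.
$$
The corresponding linear estimator has bias at most $\Omega$. The standard deviation of its error is $O(\Omega+\varepsilon)$.

*2) Upper bound for the state.* Let $\varepsilon\le1$. The derivatives of $x$ up to order $s+1$, and those of $y$ up to order $s$, are $O(\mathcal N)$. Fix a small $h>0$, put $\delta=\varepsilon^{1/(s+3/2)}$, and use (8) near a drop at $0$.

Let $\mathsf p$ be the Taylor polynomial of $\alpha$ of degree $s$. Both $\alpha-\mathsf p$ and $(t\partial_t+\rho)(\alpha-\mathsf p)$ are $O(\mathcal N|t|^{s+1})$. Since $\rho\notin\mathbb Z$, the operator $t\partial_t+\rho$ is invertible on polynomials of degree at most $s$. Equivalence of norms and scaling give
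$$
|\mathsf p(\delta)|\lesssim\delta^{-1/2}\|(t\partial_t+\rho)\mathsf p\|_{L^2(0,\delta)}.
$$
Consequently,
$$
|\alpha(\delta)|\lesssim\delta^{-1/2}\|y\|_2+\delta^{s+1}\mathcal N\lesssim\varepsilon\delta^{-1/2}\mathcal N.
$$
Integrating (8) yields $h^\rho\alpha(h)=\delta^\rho\alpha(\delta)+\int_\delta^ht^{\rho-1}b^\top y\,dt$. Hence
$$
|\alpha(h)|\lesssim\varepsilon\big(\delta^{\rho-1/2}+\|t^{\rho-1}\|_{L^2(\delta,h)}\big)\mathcal N.
$$
The same holds at $-h$. Together with the trivial bound $|\alpha|\lesssim\mathcal N$, this gives
$$
|\alpha(\pm h)|\lesssim r_\varepsilon(\rho)\mathcal N.
$$
Also, (8) gives $|\beta(h)-\beta(-h)|\lesssim\varepsilon\mathcal N$.

Let $\bar x$ be the piecewise solution with $\bar x(t_j)=x(t_j)$ for all $j$. Variation of constants gives $|\bar x-x|\lesssim\|y\|_2$ at the points $\tau_j\pm h$. Therefore
$$
|\bar x(t_0)|+|\beta_j^+-\beta_j^-|\lesssim\varepsilon\mathcal N,\qquad
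|\alpha_j^\pm|\lesssim r_\varepsilon(\rho_j)\mathcal N. \tag{22}
$$
Write $\rho_*=\rho(\xi)$. By its definition, $\xi^\top\bar x(T)$ vanishes whenever $\bar x(t_0)$, all $\beta_j^+-\beta_j^-$, and all $\alpha_j^\pm$ with $\rho_j\ge\rho_*$ vanish. It is thus a fixed linear combination of these quantities. Since $r_\varepsilon(\rho_j)\lesssim r_\varepsilon(\rho_*)$ for $\rho_j\ge\rho_*$, (22) gives $\Omega\lesssim r_\varepsilon(\rho_*)$.

*3) Lower bound for the state.* Taking $d=0$ and a suitable $x_0$ of order $\varepsilon$ gives $\Omega\gtrsim\varepsilon$. This settles $\rho_*>1/2$.

Otherwise, fix $\bar x\in\mathcal Z_{\rho_*}$ with $\xi^\top\bar x(T)=1$, and put $\bar d=-H^{-1}C\bar x$. This pair has zero output. By Lemma 3, it is smooth except for its $\alpha$ component at drops with $\rho_j\le\rho_*$. We cut off those components.

At such a drop, placed at $0$, let $P_1$ be the first column of $P$ and set $g=-tH^{-1}CP_1$. Then $g$ is smooth, and
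$$
Gg=t(\dot P_1-AP_1)-\rho P_1,\qquad Hg=-tCP_1.
$$
For a scalar function $\varphi$, the pair $\tilde x=\varphi P_1$, $\tilde d=-\dot\varphi g/\rho$ therefore satisfies
$$
\dot{\tilde x}-A\tilde x-G\tilde d=f\,(\dot P_1-AP_1),\qquad C\tilde x+H\tilde d=f\,CP_1, \tag{23}
$$
where $f=\varphi+t\dot\varphi/\rho$. The singular component of $(\bar x,\bar d)$ corresponds to $\varphi=\alpha^\pm|t|^{-\rho}$. Replace it by
$$
\varphi(t)=\alpha^\pm|t|^{-\rho}\,\psi\Big(\frac{\log(|t|/\delta)}{L}\Big),
$$
where $\psi$ is smooth, zero on $(-\infty,0]$ and one on $[1,\infty)$. Take $L=1$ if $\rho<1/2$, and $L=\log(h/\delta)$ if $\rho=1/2$. Direct differentiation gives
$$
\|\tilde d\|_{C^s}\lesssim1+\delta^{-s-1-\rho},\qquad
\|f\|_2\lesssim\begin{cases}\delta^{1/2-\rho},&\rho<1/2,\\ L^{-1/2},&\rho=1/2.\end{cases} \tag{24}
$$

Apply the resulting smooth input with $x_0=0$. By (23), the true state differs uniformly from the modified $\bar x$ by $O(\sum\|f\|_2)$, where the sum is over the modified drops. Likewise $\|y\|_2\lesssim\sum\|f\|_2$. In particular, $\xi^\top x(T)\to1$ as $\delta\to0$.

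If $\rho_*<1/2$, take $\delta=\varepsilon^{1/(s+3/2)}$. Then (24) gives
$$
\mathcal N\lesssim1+\delta^{-s-1-\rho_*}\asymp1/r_\varepsilon(\rho_*).
$$
If $\rho_*=1/2$, take $\delta=\varepsilon^{1/(2s+3)}$. Then
$$
\mathcal N\lesssim\varepsilon^{-1/2}+\frac1{\varepsilon\sqrt{\log(1/\varepsilon)}}\lesssim1/r_\varepsilon(1/2).
$$
In both cases $\Omega\gtrsim r_\varepsilon(\rho_*)$. With (21), this proves (11).

*4) The input.* We have
$$
e^\top d(T)=e^\top H(T)^{-1}y(T)-\xi_e^\top x(T).
$$
Put $\delta_1=\varepsilon^{2/(2s+1)}$. Approximating $y$ on $[T-\delta_1,T]$ by its Taylor polynomial of degree $s-1$ gives
$$
|y(T)|\lesssim\delta_1^{-1/2}\|y\|_2+\delta_1^s\mathcal N\lesssim\varepsilon^{2s/(2s+1)}\mathcal N.
$$
Together with Step 2, this gives the upper bound on $\Omega$ required for (12).

For the lower bound, take $x_0=0$ and $d(t)=\delta_1^s\,\psi(1+(t-T)/\delta_1)\,e$. Then $\mathcal N\lesssim1$ and $e^\top d(T)=|e|^2\delta_1^s$, so $\Omega\gtrsim\varepsilon^{2s/(2s+1)}$. This suffices when $\rho(\xi_e)>1/2$.

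Otherwise, use Step 3 with $\xi=\xi_e$. The cutoffs do not change the input at $T$, so $e^\top d(T)=-\xi_e^\top\bar x(T)=-1$. Hence also $\Omega\gtrsim r_\varepsilon(\rho(\xi_e))$, and (21) proves (12). ∎
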